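# On Completeness and Undecidability for Chain Graphs with Additional Independencies

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain graph (CG) shows which conditional independencies follow from its input list. This paper asks what follows, for strictly positive distributions, when further independence statements are added. If the variables of each added statement form an ancestral set of the CG, all consequences are given by a separation criterion in which linear equations determine the edges of the moral graph. The criterion is complete and takes polynomial time. It applies to a Bayesian network combined with a Markov network and to any number of CGs with a common ordering. It describes $2^{\Theta(n^4)}$ dependency models over $n$ variables and finds consequences which the graphoid axioms miss. The condition on ancestral sets cannot be dropped. The consequences of a Bayesian network and one further statement of mutual conditional independence are undecidable.

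## 1 INTRODUCTION

Graphical models are justified by completeness theorems, which say that a graph displays everything that follows from the statements used to build it. Such theorems were proved for directed acyclic graphs (DAGs) in (Verma and Pearl 1990) and (Geiger and Pearl 1990), and for undirected graphs (UGs) in (Geiger and Pearl 1993). Both cases are contained in the theorem on input lists of *chain graphs* (CGs), reported in (Studený 1996) and proved in (Studený and Bouckaert 1998). In each case the graphoid axioms suffice to derive all consequences.

General lists of statements behave very differently. Their consequences have no finite axiomatization (Studený 1992) and are not computable (Li 2023), (Kühne and Yashfe 2022). Li (2024) showed that this happens already for two DAGs. These undecidability proofs rest on functional dependencies, so they do not apply to the strictly positive distributions of the theory of CGs.

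Between the two extremes one has a graph together with some additional knowledge. Spohn (1994) found properties of strictly positive distributions which do not follow from the graphoid axioms. Tanaka et al. (2015) derived implications by linear algebra on logarithms of marginal densities. Drton et al. (2024) studied a DAG with one added statement for Gaussian distributions.

The main result of this paper is a complete criterion for a CG supplemented by *any* list of statements whose sets of variables are ancestral. The completeness theorems for UGs, DAGs and CGs are special cases. The consequences usually cannot be described by a CG, but they are described by a DAG with one linear space for each pair of nodes. Completeness is proved by constructing distributions whose interactions cancel exactly in the prescribed marginals.

The second result marks the limit of such criteria. If a single non-ancestral set of variables is allowed, no algorithm computes the consequences.

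Section 2 fixes the notation. Section 3 gives the criterion, Section 4 its consequences, and Section 5 the undecidability theorem. Remarks are collected in the Conclusions and proofs in the Appendix.

## 2 BASIC CONCEPTS

### 2.1 GRAPHS

A CG over a finite set $N$ is a graph with lines $u-v$ and arrows $u\to v$ which admits a *chain*. This is an ordered partition $B_1,\dots,B_k$ of $N$ such that edges inside a block are lines and all other edges are arrows pointing to the later block. The connectivity components of the lines can always be ordered into a chain. UGs and DAGs are CGs.

The set of parents of $u$ is $pa(u)$. The *boundary* $bd(u)$ also contains the nodes joined to $u$ by a line. A set is *ancestral* if it contains the boundary of each of its nodes, and $an(A)$ is the least ancestral set containing $A$. We write $[k]=\{1,\dots,k\}$.

### 2.2 DEPENDENCY MODELS

A *triplet* $\langle X,Y|Z\rangle$ consists of disjoint subsets of $N$, with $X,Y$ nonempty. It states that $X$ and $Y$ are conditionally independent given $Z$. Its *context* is $X\cup Y\cup Z$.

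Distributions are strictly positive unless stated otherwise. Their state spaces are nonempty finite sets of arbitrary size. The *closure* $cl(L)$ of a list of triplets $L$ consists of the triplets valid in every distribution satisfying $L$.

Every closure is a *graphoid*: it is closed under symmetry, decomposition, weak union, contraction and intersection. The following fact is classical (Pearl 1988).

**LEMMA 2.1** *Suppose that a graphoid contains $\langle a,b|A\setminus\{a,b\}\rangle$ for all nonadjacent nodes $a,b$ of an UG over $A$. Then it contains $\langle X,Y|Z\rangle$ whenever $Z$ separates $X$ from $Y$ in this UG.*

The *input list* $L_G$ of a CG $G$ with a chain $B_1,\dots,B_k$ consists of the triplets
$$\langle u,\ (B_1\cup\dots\cup B_i)\setminus(bd(u)\cup\{u\})\mid bd(u)\rangle,\qquad u\in B_i,$$
whose second component is nonempty. A distribution satisfying them is *Markovian* w.r.t. $G$.

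The classic *moralization criterion* (Frydenberg 1990) restricts $G$ to $an(X\cup Y\cup Z)$, joins the parents of each connectivity component and drops the orientations. The triplet $\langle X,Y|Z\rangle$ is *represented* in $G$ if $Z$ then separates $X$ from $Y$. The next result is Theorem 3.2 of (Studený 1996).

**THEOREM 2.1** *For every chain of $G$, the set of triplets represented in $G$, the graphoid closure of $L_G$ and the set $cl(L_G)$ coincide.*

## 3 SEPARATION CRITERION

DEFINITION 3.1 An *ancestral supplement* of a CG $G$ is a list $L$ of triplets whose contexts are ancestral in $G$. We write $cl(G,L)=cl(L_G\cup L)$.

The input list of an UG over $N$, taken for the chain with one block, has the single context $N$. It is therefore an ancestral supplement of every CG over $N$. Any list whose contexts are ordered by inclusion is an ancestral supplement of a complete DAG, whose own input list is empty.

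It is enough to treat DAGs. Given $G$, take a chain of connectivity components and number the nodes $1,\dots,n$ along it. Let $D$ have the arrow $a\to b$ whenever $a<b$ and $a$ belongs to the component of $b$ or is a parent of this component. The parents of a component separate it from the remaining earlier nodes, so the triplets of $L_D$ are represented in $G$. Hence
$$cl(G,L)=cl(D,L_G\cup L).$$
Ancestral sets of $G$ are ancestral in $D$, so $L_G\cup L$ is an ancestral supplement of $D$.

From now on $D$ is a DAG over $N=[n]$ whose arrows point to larger numbers, and $L$ is an ancestral supplement of $D$. For $a<b$ let $\mathcal C_{ab}$ be the set of contexts of those $\langle X,Y|Z\rangle\in L$ which have one of $a,b$ in $X$ and the other in $Y$. For $t\in\mathbb R^N$ put $t(A)=\sum_{j\in A}t_j$.

PRUNING ALGORITHM Start with $D$. For $b=n,n-1,\dots,2$ and every $a<b$ perform the following steps.

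(i) Let $J_{ab}$ consist of the common children of $a$ and $b$ in the current graph, together with $b$ if $a\to b$ in $D$.

(ii) Compute the *balance space*
$$S_{ab}=\{t\in\mathbb R^N:\ t_j=0\text{ for }j\notin J_{ab},\quad t(C)=0\text{ for }C\in\mathcal C_{ab}\}.$$

(iii) If $t_b=0$ for all $t\in S_{ab}$, delete the arrow $a\to b$ if it is present.

The result is the *pruned graph* $D^*$. Arrows into nodes larger than $b$ are final when $b$ is processed. Therefore:

- **(P1)** $a\to b$ in $D^*$ iff $t_b\ne0$ for some $t\in S_{ab}$.
- **(P2)** If $t\in S_{ab}$, $j\ne b$ and $t_j\neq 0$, then $a\to j\leftarrow b$ in $D^*$.

The coordinate $t_j$ stands for the interaction between $a$ and $b$ in the conditional distribution of $j$ given its predecessors.

DEFINITION 3.2 Let $A$ be ancestral in $D^*$. The *moral graph* $M(A)$ is the UG over $A$ in which $a<b$ are adjacent iff $t(A)\ne0$ for some $t\in S_{ab}$. A triplet $\langle X,Y|Z\rangle$ is *represented* in $(D,L)$ if $Z$ separates $X$ from $Y$ in $M(an_{D^*}(X\cup Y\cup Z))$.

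For empty $L$ this is the classic criterion. As with CGs, there is also a form which tests routes directly.

DEFINITION 3.3 Given $Z$, put $Q=an_{D^*}(Z)$. Nodes $a<b$ outside $Z$ are *linked* if $t(Q\cup\{b\})\ne0$ for some $t\in S_{ab}$. A sequence of nodes outside $Z$ is an *active route* if consecutive nodes are linked and every *peak* lies in $Q$. A peak is an inner member of the sequence which is larger than both its neighbours.

**THEOREM 3.1** *Let $L$ be an ancestral supplement of $D$. The following conditions are equivalent, and they can be tested in polynomial time.*

- *$\langle X,Y|Z\rangle\in cl(D,L)$.*
- *$\langle X,Y|Z\rangle$ is represented in $(D,L)$.*
- *No active route leads from $X$ to $Y$.*

**THEOREM 3.2** *For every CG $G$ and ancestral supplement $L$ there is a strictly positive distribution which satisfies exactly the triplets of $cl(G,L)$.*

EXAMPLE 3.1 Let $D$ consist of the six arrows from $\{1,2\}$ to $\{3,4,5\}$, and let
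$$L=\{\langle1,2|34\rangle,\ \langle1,2|35\rangle,\ \langle1,2|45\rangle\}.$$
No arrow is deleted. The equations $t_3+t_4=t_3+t_5=t_4+t_5=0$ give $S_{12}=\{0\}$. Thus $M(\{1,2,3\})$ is the path $1-3-2$, and $\langle1,2|3\rangle$ follows.

Positivity is needed here. Let $x_1,x_2$ be independent and uniform modulo 5, and put $x_{2+i}=x_1+ix_2$ for $i=1,2,3$. Then $L_D\cup L$ holds and $\langle1,2|3\rangle$ fails.

## 4 CONSEQUENCES

Call several CGs over $N$ *compatible* if they admit chains whose initial unions $B_1\cup\dots\cup B_i$, taken all together, are ordered by inclusion. Theorem 3.1 computes the joint consequences of any number of compatible CGs. For two of them the graphoid axioms remain complete.

**THEOREM 4.1** *If $G$ and $H$ are compatible CGs, then $cl(L_G\cup L_H)$ is the graphoid closure of $L_G\cup L_H$. In particular, this holds for any CG $G$ and any UG $H$ over $N$.*

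EXAMPLE 4.1 The theorem fails for three CGs. Up to symmetry,
$$\langle1,2|\emptyset\rangle,\quad\langle1,2|3\rangle,\quad\langle1,2|34\rangle,\quad\langle3,4|12\rangle$$
is the union of the input lists of three compatible CGs. The last two triplets come from an undirected cycle. No graphoid axiom other than symmetry gives anything new.

The pruning algorithm, started from the complete DAG, deletes $3\to4$ and finds $S_{12}=\{0\}$. Hence $\langle1,2|4\rangle$ follows. Four-variable properties of this kind go back to (Spohn 1994).

Once the numbering is fixed, the balance spaces identify the model, as the largest CG does for a class of Markov equivalent CGs.

**THEOREM 4.2** *Two DAGs with ancestral supplements, whose arrows respect the same numbering, have the same closure iff they have the same balance spaces. The number of distinct sets $cl(G,L)$ over $n$ variables, with $L$ an ancestral supplement of $G$, is $2^{\Theta(n^4)}$.*

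For comparison, there are at most $4^{n(n-1)/2}$ CGs over $n$ variables.

## 5 UNDECIDABILITY

The statement that the variables of a set $O$ are mutually independent given $Z$ amounts to the triplets $\langle o,O\setminus\{o\}|Z\rangle$, $o\in O$. They all have the context $O\cup Z$. If this set is ancestral, Theorem 3.1 applies. Without that assumption there is no algorithm.

**THEOREM 5.1** *The following problem is undecidable. Given a DAG $D$, disjoint sets of nodes $O,Z$ and two nodes of $O$, decide whether these two are independent in every strictly positive distribution which is Markovian w.r.t. $D$ and makes the variables of $O$ mutually independent given $Z$.*

As in (Li 2023) and (Kühne and Yashfe 2022), the proof starts from a word problem. Here group elements are encoded by operators of conditional expectation, which can be arbitrarily small. No functional dependence is needed.

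## 6 CONCLUSIONS

The first remark concerns the unification of Markov and Bayesian networks. CGs contain both classes, and ancestral supplements allow one to impose both kinds of model on the same variables. Completeness and efficient inference survive. In particular, whether one such model implies another can be decided in polynomial time, by testing the triplets of the second one.

The second remark concerns state spaces. The counterexamples in the Appendix use variables made of many binary coordinates. For state spaces fixed in advance the criterion remains sound, but completeness is not claimed.

The third remark concerns axioms. For fixed state spaces, the existence of a counterexample is a decidable question about real polynomials. Invalid implications can therefore be enumerated. By Theorem 5.1, no recursively enumerable system of inference rules is sound and complete for strictly positive distributions.

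The last remark concerns what is not proved. Theorem 5.1 uses one context and one statement of mutual independence, which is equivalent to several triplets. The case of a DAG with a single non-ancestral triplet remains open.

## 7 APPENDIX

In Sections 7.1–7.3, parents, children and ancestral sets refer to $D^*$ unless stated otherwise.

### 7.1 SOUNDNESS

For a distribution $P$ put $\theta_j(x)=\log P(x_j\mid x_{[j-1]})$. Suppose that each $\theta_j$ depends only on $j$ and its parents in some DAG respecting the numbering, and that $A$ is ancestral in that DAG. Summing out the other variables, from the largest down, gives
$$\log P_A=\sum_{j\in A}\theta_j. \tag{1}$$

A *mixed difference* for $a<b$ is a functional $\Delta f=f(x)-f(x')-f(x'')+f(x''')$. Here $x'$ arises from $x$ by changing $x_a$, $x''$ by changing $x_b$, and $x'''$ by making both changes. It vanishes on functions which do not depend on one of $x_a,x_b$. The triplet $\langle a,b|A\setminus\{a,b\}\rangle$ holds iff all these differences vanish on $\log P_A$.

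**LEMMA 7.1** *Let $P$ satisfy $L_D\cup L$. Then $(\Delta\theta_j)_{j\in N}\in S_{ab}$ for every mixed difference for $a<b$. Moreover, $P$ satisfies every triplet represented in $(D,L)$.*

**Proof:** We prove the first claim by downward induction on $b$, together with the claim that $\theta_b$ depends only on $b$ and its parents in $D^*$. Put $t_j=\Delta\theta_j$.

For $j<b$ the function $\theta_j$ does not depend on $x_b$. For $j>b$ outside $J_{ab}$ it misses $x_a$ or $x_b$, by induction. If $a\to b$ is not in $D$, then $\theta_b$ misses $x_a$. So $t$ vanishes outside $J_{ab}$.

Let $C\in\mathcal C_{ab}$. The triplet of $L$ responsible for $C$ splits $\log P_C$ into a term without $x_a$ and a term without $x_b$. As $C$ is ancestral in $D$, (1) gives $t(C)=0$. Thus $t\in S_{ab}$.

If $a\to b$ is not in $D^*$, then $\Delta\theta_b$ is always zero by (P1). Changing $x_a$ therefore multiplies the conditional distribution of $x_b$ by a constant, and this constant must be 1. This completes the induction.

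Now (1) holds for every $A$ ancestral in $D^*$. If $a,b$ are nonadjacent in $M(A)$, then $\Delta\log P_A=t(A)=0$. Lemma 2.1 finishes the proof. □

### 7.2 COMPLETENESS

Fix $\langle X,Y|Z\rangle$ and put $Q=an(Z)$. Descendants of a node outside $Q$ are outside $Q$.

**LEMMA 7.2** *If the triplet is not represented, then an active route leads from $X$ to $Y$.*

**Proof:** The ends of an arrow $a\to j$ with $a\notin Z$ and $j\notin Q$ are linked. Indeed, take $t\in S_{aj}$ with $t_j\ne0$. Its other nonzero coordinates are at children of $j$, so $t(Q\cup\{j\})=t_j$.

Put $A=an(X\cup Y\cup Z)$ and take a path from $X$ to $Y$ in $M(A)$ which avoids $Z$. For an edge $a-b$ of this path, $a<b$, choose $t\in S_{ab}$ with $t(A)\neq0$. If $a,b$ are not linked, then $t_j\ne0$ for some $j\in A\setminus(Q\cup\{b\})$. By (P2), both $a$ and $b$ are linked to $j$, and we insert $j$ between them. This gives a sequence $v_0,\dots,v_m$ in $A\setminus Z$, from $X$ to $Y$, whose consecutive nodes are linked.

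Let $p$ be the last index with $v_p\in an(X)\setminus Q$, or $0$ if there is none. Let $q$ be the first index after $p$ with $v_q\notin Q$, or $m$ if there is none. Then $v_p$ lies in $X$ or has a directed path to $X$ outside $Q$. The same holds for $v_q$ and $Y$.

Extend $v_p,\dots,v_q$ by these paths. The numbers increase along them away from $v_p$ and $v_q$. So every peak lies strictly between positions $p$ and $q$, and hence in $Q$. □

We now build distributions from *spins*, which are variables with values $\pm1$. Each spin is located at a node, and $x_j$ is the vector of spins at $j$. It is constant if there are none. A *sign* at $j$ is a spin at $j$ or a product of two such spins.

A spin $w$ has at most two *sources*, which are signs at smaller nodes. Each source $u$ has a real weight $\alpha_u$, and
$$P(w\mid\text{sources})=\frac{\exp\left(w\sum_u\alpha_uu\right)}{2\cosh\left(\sum_u\alpha_uu\right)}.$$
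The product of these terms is a strictly positive distribution. With one source, the logarithm of the term is $\alpha_uuw$ plus a constant. With two sources $u,v$ of weights $\alpha,\beta$, it is
$$\alpha uw+\beta vw+\gamma uv+\text{const},\qquad \gamma=\tfrac12\log\frac{\cosh(\alpha-\beta)}{\cosh(\alpha+\beta)}. \tag{2}$$
Every real $\gamma$ is attained with $\beta=\pm\alpha$. This is the decoration transformation of the Ising model (Fisher 1959).

Let $u$ be a sign at $a$, $v$ a spin at $b>a$, and $t\in S_{ab}$. To *install* $t$ on $(u,v)$, do the following for each $j>b$ with $t_j\ne0$.

1. Add a new spin $h$ at $j$, called a *helper*. It has sources $u,v$ and weights $\alpha,\beta$ such that $\gamma=t_j$.
2. Choose $t'\in S_{aj}$ and $t''\in S_{bj}$ with $t'_j=\alpha$ and $t''_j=\beta$. They exist by (P2) and (P1).
3. Install $t'$ on $(u,h)$ and $t''$ on $(v,h)$.

The recursion ends, because the larger node of the pair increases. Helpers created in step 3 lie at descendants of $j$.

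To *attach* a new spin $v$ at $b$ to $u$ by means of $t$, give $v$ the source $u$ with weight $t_b$, and install $t$ on $(u,v)$. If $t_b=0$, then $v$ gets no source.

**LEMMA 7.3** *A distribution built by adding spins without sources and by attaching spins satisfies $L_D\cup L$.*

**Proof:** By (P1) and (P2), all sources of a spin at $j$ lie at parents of $j$. So $L_D$ holds. The construction and (2) give
$$\theta_j=\text{const}+\sum t_j\,uv,$$
where the sum runs over all installations $(u,v,t)$, including the recursive ones. Indeed, each weight is the coordinate $t_b$ of exactly one installation. The coefficient $\gamma$ of a helper is the coordinate $t_j$ of the installation which created it.

Let $\langle X',Y'|Z'\rangle\in L$ have context $C$. By (1), $\log P_C=\text{const}+\sum t(C)\,uv$. A term with one sign in $X'$ and the other in $Y'$ has $t(C)=0$, by the definition of the balance space. Hence the triplet holds. □

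The *likelihood* of a set of spins is the product of their conditional probabilities, with the spins located in $Z$ set to $+1$ and the other spins of the set summed out. It is a positive function of the sources outside the set. It equals 1 if no spin of the set lies in $Z$.

**LEMMA 7.4** *Let $u$ be a sign at $b\in Q\setminus Z$. By attachments one can add a set of spins whose only outside source is $u$ and whose likelihood is proportional to $e^{\eta u}$, with $\eta>0$.*

Such a set is called a *probe* of $u$.

**Proof:** Use downward induction on $b$. Let $k$ be the largest child of $b$ in $Q$. Attach a spin $w$ at $k$ to $u$ by means of some $t\in S_{bk}$ with $t_k=1$. The helpers lie at children of $b$ larger than $k$, or at their descendants. They are therefore outside $Q$ and have likelihood 1.

If $k\in Z$, the total likelihood is proportional to $e^u$. Otherwise add a probe of $w$. The likelihood is then proportional to $\sum_we^{uw+\eta'w}$ with $\eta'>0$, which is larger at $u=1$ than at $u=-1$. □

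**LEMMA 7.5** *Let $a<b$ be linked and let $u$ be a spin at $a$. One can attach a spin $v$ at $b$ to $u$, and add probes of some of the new helpers, so that the following $2\times2$ matrix is nonsingular:*
$$W(u,v)=P(v\mid u)\cdot(\text{likelihood of the new helpers and probes}).$$

**Proof:** Attach $v$ by means of $t\in S_{ab}$ with $t(Q\cup\{b\})\ne0$. The likelihood has one factor for each helper $h$ created in step 1 of the outermost installation. Let $h$ lie at $j$. Let $f(u,h)$ and $g(v,h)$ be the likelihoods of the helpers created by its two recursive installations.

If $j\notin Q$, the factor is 1. If $j\in Z$, it is
$$P(h=1\mid u,v)\,f(u,1)\,g(v,1). \tag{3}$$
If $j\in Q\setminus Z$, add $m$ separate copies of a probe of $h$. The factor becomes proportional to
$$\sum_hP(h\mid u,v)f(u,h)g(v,h)\,e^{m\eta(h-1)},$$
which tends to (3) as $m\to\infty$.

By (2), expression (3) is $e^{t_juv}$ times positive functions of $u$ and of $v$. Hence a rescaling of $W$ tends to $\exp(t(Q\cup\{b\})\,uv)$ times positive functions of $u$ and of $v$. This limit is nonsingular, so $W$ is nonsingular for large $m$. □

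**Proof of Theorem 3.1:** In view of Lemmas 7.1 and 7.2, it remains to construct a counterexample from an active route.

Give each position of the route its own spin. At a peak use two spins $s^-,s^+$ instead, one for each adjacent step. Each spin now belongs to at most one step whose other end is smaller. We can therefore create the spins in increasing order of their nodes, applying Lemma 7.5 to every step. At each peak add a probe of the sign $s^-s^+$. Its likelihood is proportional to the nonsingular matrix $e^{\eta s^-s^+}$.

The resulting distribution satisfies $L_D\cup L$ by Lemma 7.3. Condition on all spins in $Z$ being $+1$. The joint table of the first and the last spin of the route is then proportional to a product of nonsingular $2\times2$ matrices. So these two spins are dependent. They are functions of $x_X$ and $x_Y$, and thus $\langle X,Y|Z\rangle$ fails.

The pruning algorithm solves $O(n^2)$ linear systems, each with at most $n$ unknowns and at most $|L|$ equations with coefficients $0$ and $1$. Bases of the balance spaces determine $M(A)$. Hence the test takes pol�nomial time. □

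**Proof of Theorem 3.2:** We use the product construction of (Geiger and Pearl 1993). Choose a counterexample for each triplet outside the closure and run these distributions independently. Let each variable be the tuple of its versions. A triplet holds in the product iff it holds in every factor. □

### 7.3 PROOFS FOR SECTION 4

**Proof of Theorem 4.1:** Number the nodes so that all contexts are initial segments. Let $D$ be complete, put $L=L_G\cup L_H$, and let $\mathcal M$ be the graphoid closure of $L$. We show that $\mathcal M$ contains every represented triplet. Write $[ab|B]$ for $\langle a,b|B\setminus\{a,b\}\rangle$. Two observations are needed.

(a) *Let $A$ contain $a<b$, and let $t(A)=0$ on $S_{ab}$. Then $A\cap J_{ab}=C\cap J_{ab}$ for some $C\in\mathcal C_{ab}$.*

Each input list contributes at most one set to $\mathcal C_{ab}$. On $J_{ab}$, the indicator of $A$ is therefore a linear combination of at most two nested indicators. Evaluation at $b\in J_{ab}$ shows that the coefficients sum to 1. If the two indicators differ somewhere on $J_{ab}$, evaluation there shows that the coefficients are $0$ and $1$.

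(b) *Let $a,b\in B$, $j\notin B$, $pa(j)\subseteq B$ and $\langle j,B\setminus pa(j)|pa(j)\rangle\in\mathcal M$. If $j$ is not a common child of $a,b$, then $[ab|B]\in\mathcal M$ iff $[ab|B\cup\{j\}]\in\mathcal M$.*

Say $a\notin pa(j)$. Weak union gives $\langle a,j|B\setminus\{a\}\rangle$. Together with either of the two triplets, this yields $\langle a,\{b,j\}|B\setminus\{a,b\}\rangle$, by contraction or by intersection. That triplet implies both.

Next we show, by downward induction on $b$, that $\mathcal M$ contains the input triplet of $D^*$ for $b$. If $a\to b$ was deleted, (a) applies to $A=[b]$. It gives $C$ with $[ab|C]\in\mathcal M$ and $C\cap J_{ab}=\{b\}$. By (b) we can remove the nodes of $C$ above $b$, from the largest down, and obtain $[ab|A]\in\mathcal M$. Intersection combines these triplets, for all deleted $a$, into the input triplet.

By Theorem 2.1, the independence assumed in (b) now holds whenever $B$ and $B\cup\{j\}$ are ancestral. Let $a,b$ be nonadjacent in a moral graph $M(A)$, and take $C$ from (a). Pass from $C$ to $C\cap A$ by deleting nodes in decreasing order, and then to $A$ by adding nodes in increasing order. All intermediate sets are ancestral, and no node of $J_{ab}$ is moved. So $[ab|A]\in\mathcal M$ by (b), and Lemma 2.1 applies. □

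**Proof of Theorem 4.2:** The balance spaces determine $D^*$ and the criterion. Conversely, the closure determines the class of distributions, and $S_{ab}$ is exactly the set of vectors $(\Delta\theta_j)_j$ occurring in this class. One inclusion is Lemma 7.1. For the other, attach a spin at $b$ to a spin at $a$ by means of $t/4$. The mixed difference which flips these two spins from $+1$ gives $t$.

There are $n!$ numberings, and each balance space is defined by at most $n$ equations with coefficients $0$ and $1$. This gives the upper bound $2^{O(n^4)}$.

For the lower bound put $k=\lfloor n/4\rfloor$. Take disjoint sets $N_1,N_2$ of size $2k$ and all arrows from $N_1$ to $N_2$. For each pair $a<b$ in $N_1$, choose a $k\times2k$ zero-one matrix with columns indexed by $N_2$, whose first $k$ columns form the identity matrix. For each row, with support $R$, add the triplet $\langle a,b|(N_1\setminus\{a,b\})\cup R\rangle$. No arrow is deleted, and $S_{ab}$ is the kernel of the matrix. Different matrices of this form have different kernels. We obtain $2^{k^2\binom{2k}{2}}$ closures. □

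### 7.4 UNDECIDABILITY

We use two results from group theory.

- There is a finitely presented group $\Gamma$ for which no algorithm decides whether a given word $g$ is trivial in every finite quotient. See (Slobodskoi 1981) and (Bridson and Wilton 2015, Theorem 2.1).
- Every nontrivial element of a finitely generated group of real matrices is nontrivial in some finite quotient (Malcev 1940).

Given $g$, construct a finite connected simplicial complex $K$ with fundamental group $\Gamma$, in which a cycle on four distinct vertices $a,c,b,d$ represents $g$ up to conjugacy. For this, add a generator equal to $g$ to the presentation, and triangulate the presentation complex so that the loop of this generator has four edges.

Let $V$ consist of variables $v_i$, for the vertices $v$ of $K$ and $i\in\mathbb Z_4$, and four more variables $r,s,y,e$. The list $L_g$ contains
$$\langle u_i,w_{i+2}|v_{i+1}\rangle \tag{4}$$
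for all $i$ and all vertices $u,v,w$, not necessarily distinct, which lie in a common simplex. It also contains
$$\begin{gathered}
\langle s,d_2|a_0\rangle,\quad\langle d_2,y|b_0\rangle,\quad\langle s,y|d_2\rangle,\quad\langle s,y|e\rangle,\quad\langle s,e|y\rangle,\\
\langle s,c_2|a_0\rangle,\quad\langle c_2,y|b_0\rangle,\quad\langle r,c_2|s\rangle,\quad\langle r,y|c_2\rangle.
\end{gathered} \tag{5}$$

**LEMMA 7.6** *If $g$ is trivial in every finite quotient of $\Gamma$, then $\langle r,y|\emptyset\rangle\in cl(L_g)$.*

**Proof:** Let $P$ satisfy $L_g$. For a variable $v$, let $H_v$ be the Euclidean space of functions of $x_v$ with mean zero. Let $E(u,v):H_v\to H_u$ be conditional expectation given $x_u$. Its adjoint is $E(v,u)$, and it is zero iff $u$ and $v$ are independent. The triplet $\langle u,w|v\rangle$ implies $E(u,w)=E(u,v)E(v,w)$.

A *walk* in $K$ is a sequence of vertices in which consecutive ones are equal or adjacent. For a walk $\rho=(u,v,w,\dots)$ put
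$$T(\rho)=E(u_0,v_1)E(v_1,w_2)\cdots,$$
with subscripts modulo 4. By (4), $T$ does not change if a segment $u,v,w$ inside a simplex is replaced by $u,w,w$. In particular, a repetition of a vertex can be moved along the walk.

Homotopy of walks is generated by inserting or deleting a repetition or the middle vertex of such a segment. Hence homotopic walks have the same $T$ once both are padded, by repeating the last vertex, to a sufficiently large common length.

Put $F=E(b_2,b_0)$ and $U=T(b,b,b,b,b)=F^*F$. Then $H_{b_0}=\operatorname{im}U\oplus\ker F$, and $U$ is invertible on $\operatorname{im}U$. For a closed walk $\omega$ at $b$ with $4k$ steps, $T(\omega)$ commutes with $U$, because repetitions can be moved. So we can define
$$\pi(\omega)=T(\omega)U^{-k}\quad\text{on }\operatorname{im}U.$$
This operator is unchanged by padding, so it depends only on the homotopy class of $\omega$. It is multiplicative in $\omega$, and it is the identity for constant walks. Thus $\pi$ is a finite-dimensional representation of $\Gamma$. By Malcev's theorem, $\pi(g)$ is the identity.

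Let $\rho=(a,c,c,b,b)$ and $\sigma=(a,d,d,b,b)$. Let $\omega$ be $\sigma$ reversed and followed by $\rho$. It represents a conjugate of $g$, so $T(\omega)=U^2$ on $\operatorname{im}U$. Since $\rho$ is homotopic to $\sigma\omega$, we have
$$T(\rho)U^{k+2}=T(\sigma)T(\omega)U^k$$
for large $k$. Hence $T(\rho)=T(\sigma)$ on $\operatorname{im}U$. Both operators vanish on $\ker F$, since $T(\rho)=T(a,c,b)F$ and $T(\sigma)=T(a,d,b)F$. So they are equal, that is,
$$E(a_0,c_2)E(c_2,b_0)=E(a_0,d_2)E(d_2,b_0).$$

Now (5) gives
$$E(r,y)=E(r,s)E(s,a_0)T(\rho)E(b_0,y)=E(r,s)E(s,y).$$
Finally, $E(s,y)=0$, by intersection applied to the two triplets containing $e$. □

From here on, densities are taken with respect to the uniform distribution.

**LEMMA 7.7** *Suppose that $g$ is nontrivial in a finite quotient $\Phi$, and let $\Omega=\Phi\times\{\pm1\}$. For small $\varepsilon>0$ there are densities $p_\varepsilon$ on $\Omega^V$, with $p_\varepsilon\to1$ as $\varepsilon\to0$, such that $r$ and $y$ are dependent and the marginal of each $\langle u,w|v\rangle\in L_g$ has the form*
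$$(1+f_{uv})(1+f_{vw}). \tag{6}$$
*Here $f_{uv}$ is a function of $x_u,x_v$ with average zero in each argument.*

**Proof:** A spanning tree of $K$ and the regular representation of $\Phi$ give permutation matrices $R(u,v)$ for equal or adjacent vertices, with $R(u,v)R(v,w)=R(u,w)$ in every simplex. Put $R_c=R(a,c)R(c,b)$ and $R_d=R(a,d)R(d,b)$. The permutation $R_cR_d^{\top}$ is the image of a nontrivial element of $\Phi$, so it has no fixed point.

We define matrices $\Lambda(u,v)=\Lambda(v,u)^{\top}$ for pairs of variables. Let $\Pi$ be the projection on one coordinate, and put
$$\Lambda(u_i,v_{i+1})=\varepsilon R(u,v),\qquad \Lambda(u_i,v_{i+2})=\varepsilon^2R(u,v),$$
$$\Lambda(r,s)=\varepsilon I,\qquad \Lambda(s,a_0)=\varepsilon\Pi,\qquad \Lambda(b_0,y)=\varepsilon R_d^{\top}(I-\Pi).$$
For the triplets $\langle u,w|v\rangle$ of (5) which do not contain $e$, in the listed order, define $\Lambda(u,w)=\Lambda(u,v)\Lambda(v,w)$. All other matrices are zero. Then
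$$\Lambda(s,y)=\varepsilon^6\Pi(I-\Pi)=0,\qquad \Lambda(r,y)=\varepsilon^7\Pi R_cR_d^{\top}(I-\Pi)\ne0,$$
and $\Lambda(u,w)=\Lambda(u,v)\Lambda(v,w)$ holds for every triplet of $L_g$.

Let $\psi(\varphi,\pm1)$ be $\pm\sqrt{|\Phi|}$ times the unit vector indexed by $\varphi$. Under the uniform distribution, $\psi$ has mean zero and covariance $I$. Put $f_{uv}=\psi(x_u)^{\top}\Lambda(u,v)\psi(x_v)$ and
$$p_\varepsilon=1+\sum_{\{u,v\}}f_{uv}+\sum_{\langle u,w|v\rangle\in L_g}(f_{uv}f_{vw}-f_{uw}).$$
Every summand other than 1 has average zero in each of its variables. So $p_\varepsilon$ is a strictly positive density for small $\varepsilon$, and a marginal keeps just the summands whose variables it contains.

Different triplets of $L_g$ have different contexts, except for the two on $\{s,y,e\}$, where all terms vanish. This gives (6). The marginal on $\{r,y\}$ is $1+f_{ry}$ with $f_{ry}\ne0$, so $r$ and $y$ are dependent. □

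It remains to replace $L_g$ by a DAG and one statement. Let $L_g$ have $m$ triplets, and let $O$ consist of copies $v^0,\dots,v^m$ of every $v\in V$. If the $i$-th triplet is $\langle u,w|v\rangle$, call $\{u^i,w^i,v^0\}$ its *fork*. The DAG $D_g$ is built in three steps.

1. For each fork draw $u^i\leftarrow v^0\to w^i$.
2. Give each pair of nodes of $O$ which is not contained in a fork a new common parent. This *hidden node* has no other edges.
3. Call $\{v^m:v\in V\}$ and the pairs $\{v^{i-1},v^i\}$ the *cells*. For each cell add a new node whose parents are the members of the cell. Let $Z$ be the set of these nodes.

No hidden node has two children in one fork. By the moralization criterion, Markovian distributions therefore satisfy
$$\langle u^i,w^i|v^0\rangle\quad\text{for every fork.} \tag{7}$$
Near the uniform distribution there are no other constraints on $O$. The proof uses a tangent space argument of the kind found in (Evans 2018).

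**LEMMA 7.8** *Fix a finite set $\Omega$. Every density $q$ on $\Omega^O$ which satisfies (7) and is sufficiently close to 1 is a marginal of a strictly positive distribution Markovian w.r.t. the graph of steps 1 and 2.*

**Proof:** Take an orthonormal basis $\chi_0=1,\chi_1,\dots$ of the functions on $\Omega$. Expand densities in the products $\chi_k=\prod_{o\in O}\chi_{k_o}(x_o)$. The support of $k$ is $\{o:k_o\ne0\}$.

Call $k\ne0$ *free* unless its support is a fork or the pair $\{u^i,w^i\}$ of a fork. Under (7), the marginal on a fork is determined by those on $\{u^i,v^0\}$ and $\{w^i,v^0\}$. So a density satisfying (7) is determined by its free coefficients.

Join two nodes of $O$ if they have a common hidden parent. Pairs which are not joined lie within one of the disjoint families formed by a node $v^0$ and its children in $O$. Among these children, they form a matching. Hence, for free $k$, one of two cases occurs:

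- the support of $k$ is connected;
- it consists of some $v^0$ and a nonempty connected set of its children.

Let $I_k$ be the connected set in question. Choose a spanning tree of $I_k$ and a root. For each edge of this tree, include an independent uniform $\pm1$ variable in the corresponding hidden node.

For $o\in I_k$ let $h_{k,o}$ be $\chi_{k_o}(x_o)$ times the variables of the tree edges at $o$. In the second case, multiply the function of the root also by $\chi_{k_{v^0}}(x_{v^0})$. Give $o$ the conditional density
$$1+\sum_{k:\,o\in I_k}c_{k,o}h_{k,o},$$
where $c_{k,o}=\tau_k$ at the root of $I_k$ and $c_{k,o}=\delta$ elsewhere. These are strictly positive conditional densities for a small fixed $\delta>0$ and all small vectors $\tau$.

Multiply them and average over the hidden nodes. A term survives only if, for each $k$, it contains all or none of the functions $h_{k,o}$. The marginal on $O$ is therefore a polynomial in $\tau$ of the form
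$$q_\tau=1+\sum_{k\text{ free}}\tau_k\,\delta^{|I_k|-1}\chi_k+O(\|\tau\|^2).$$
By the inverse function theorem, some small $\tau$ gives $q_\tau$ the same free coefficients as $q$. Both densities satisfy (7), so they are equal. □

**Proof of Theorem 5.1:** We show that the answer for $D_g$, $O$, $Z$ and the nodes $r^0,y^0$ is positive iff $g$ is trivial in every finite quotient of $\Gamma$.

Suppose that $g$ is trivial in every finite quotient, and let $P$ satisfy the assumptions. Fix a value $z$ of $Z$. Then $P(x_O)P(z\mid x_O)$ is a product of functions of single variables, while $P(z\mid x_O)$ is a product of positive functions of cells. So $P(x_O)$ factorizes over the cells.

For each fork this factorization gives $\langle u^0,w^i|\{u^i,v^0\}\rangle$ and $\langle w^0,u^0|\{w^i,v^0\}\rangle$. The first triplet and (7) yield $\langle u^0,w^i|v^0\rangle$, by contraction and decomposition. The second then yields $\langle u^0,w^0|v^0\rangle$. Thus the variables $v^0$ satisfy $L_g$, and $r^0,y^0$ are independent by Lemma 7.6.

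Suppose now that $g$ is nontrivial in a finite quotient, and take $p_\varepsilon$ from Lemma 7.7. For $0<\lambda<1$ let $\mathsf N_\lambda$ be the channel on $\Omega$ which keeps its input with probability $\lambda$ and otherwise draws a uniform value. It fixes constants and multiplies functions with average zero by $\lambda$.

Give the variables $v^m$ the density obtained by applying $\mathsf N_\lambda^{-m}$ to each argument of $p_\varepsilon$. Obtain each $v^{i-1}$ from $v^i$ by an independent use of $\mathsf N_\lambda$. If first $\lambda$ and then $\varepsilon$ are chosen small, the resulting density $q$ on $\Omega^O$ is strictly positive and as close to 1 as desired.

The marginal of $q$ on the variables $v^0$ is $p_\varepsilon$, so $r^0,y^0$ are dependent. By (6), its marginal on the $i$-th fork is
$$(1+\lambda^{-i}f_{uv})(1+\lambda^{-i}f_{vw}).$$
So (7) holds, and Lemma 7.8 supplies the hidden nodes.

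By construction, $q=\prod_Cq_C(x_C)$, with a positive function $q_C$ for each cell $C$. Each $q_C$ is a finite sum $\sum_zq_{C,z}$ of products of positive functions of single variables. To see this, apply $\mathsf N_\mu^{-1}$ to each argument of $q_C$, with $\mu$ so close to 1 that the result $q'_C$ is positive. Then
$$q_C(x_C)=\sum_{z\in\Omega^C}q'_C(z)\prod_{o\in C}\mathsf N_\mu(z_o,x_o).$$

Give the child of $C$ the conditional distribution $q_{C,z}/q_C$. The full distribution is strictly positive and Markovian w.r.t. $D_g$. Its marginal on $O\cup Z$ is proportional to $\prod_Cq_{C,z_C}$, so the variables of $O$ are mutually independent given $Z$. This is the required counterexample. □
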